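# One Level of Trial-and-Error or Linearly Many

Claude

*Autonomous unpublished manuscript*

# A dichotomy for the puzzles of a finite constraint language

**Abstract: A puzzle is an instance of a Constraint Satisfaction Problem (CSP) with exactly one solution. Fix a finite set Γ of relations on a finite domain. We prove that either one level of Trial-and-Error (T&E) over arc consistency, with no guessing, solves every puzzle built from Γ, or there are arbitrarily large such puzzles that need a number of nested levels proportional to their size. In the first case, zt-braids solve every puzzle after a fixed local remodelling. In the second, the lower bound survives the addition of every elimination that follows from a small constant fraction of the constraints. Which case holds is decidable. The dividing line is not bounded width: some NP-complete languages fall in the first case and some trivially satisfiable ones in the second.**

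**Keywords:** constraint satisfaction problem, unique solution, resolution rule, braids, Trial-and-Error, singleton arc consistency, bounded width.

## I. INTRODUCTION

Berthier [1] proved that zt-braids make exactly the eliminations of one level of T&E. He observed that they solve a million random Sudoku puzzles, while a few known puzzles resist them. His later book [2] classifies such puzzles by nesting T&E. This raises a question for a general CSP: which kinds of constraints give puzzles that can all be solved without guessing, and how many levels do they need?

We answer it for every finite constraint language on a finite domain. The worst-case depth is at most one, or it is linear. In particular, a single puzzle that resists one level implies puzzles over the same language that resist any prescribed number of levels.

The closest earlier results concern the refutation of unsatisfiable instances. Barto and Kozik [3] characterised the languages of *bounded width*, for which local consistency refutes all such instances. Kozik [4], answering a question of [5], showed that singleton arc consistency, i.e. one level of T&E, is then enough. For the other languages, linear lower bounds are known [6].

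These results do not classify puzzles. Solving a puzzle means refuting each false candidate, so that, even with bounded width and all givens available, [4] directly yields only two levels. More seriously, the lower bounds use gadgets whose auxiliary variables can destroy uniqueness. Lagerkvist and Nordh [7] studied this defect of gadgets. Here it changes the answer, as section VI shows.

Section II states the theorem. Section III introduces operations on knowledge states and two kinds of obstructions. Section IV proves that one level is enough when there is no obstruction, and section V turns any obstruction into hard puzzles. Section VI gives examples.

## II. PUZZLES, T&E AND BRAIDS IN A GENERAL CSP

*A. Puzzles and knowledge states*

Fix a finite set $A$ with $|A|\ge2$ and a finite set $\Gamma$ of relations on $A$. An *instance* has finitely many variables and constraints $C=(R;x_1,\dots,x_r)$, with $R\in\Gamma$ and repeated variables allowed. Its *size* is the number of variables plus the number of constraints. A *given* is a constraint with a one-element unary relation. We do not require Γ to contain such relations.

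Definition: a *puzzle* is an instance with exactly one solution. We call this solution $0$, and we also write $0$ for its value at each variable.

Definitions: a *(knowledge) state* $E$ gives each variable $x$ a nonempty list $E_x\subseteq A$. Its *candidates* are the pairs $(x,a)$ with $a\in E_x$. Inclusions and unions of states are taken variable by variable. In a puzzle, the *support* of $E$ is the set of $x$ with $E_x\ne\{0\}$, and $E$ is *nonzero* if its support is nonempty. We write $0\in E$ if every list contains $0$.

Definitions: put $E_C=R\cap(E_{x_1}\times\dots\times E_{x_r})$. The state $E$ is:

– *arc consistent* if each $E_C$ projects onto $E_{x_i}$ at each position $i$;

– *rooted at $x$* if, for each $a\in E_x$, some arc consistent substate has list $\{a\}$ at $x$;

– *stuck* (or singleton arc consistent) if it is arc consistent and rooted at every variable.

A union of arc consistent states is arc consistent.

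*B. Nested Trial-and-Error*

Definition: T&E(0) repeatedly deletes any candidate $(x_i,a)$ such that, for some constraint $C$, no tuple of $E_C$ has $a$ at position $i$. An empty list is a contradiction. T&E($d+1$) makes these deletions, and also deletes $(x,a)$ whenever T&E($d$) finds a contradiction in a copy of the state with $E_x$ replaced by $\{a\}$. It continues until no deletion is possible.

Definition: T&E($d,s$) is the same procedure with one more rule at every level. It deletes $(x,a)$ whenever some set of at most $s$ constraints has no solution in the current lists with $x=a$.

A procedure *solves* a puzzle if, starting from the lists $A$, it leaves only the solution. If T&E(1) fails to solve a puzzle, it stops at a nonzero stuck state.

*C. The support model*

The Basic Resolution Theory (BRT) of [1] asserts the last candidate of a variable, eliminates candidates linked to an asserted one, and detects empty variables. The standard support encoding (see [8]) lets these rules enforce arc consistency.

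Definition: the *support model* of an instance has the following variables:

– $X_x$, with candidates "$x=a$" for $a\in A$;

– $X_{x,a}$, with candidates "$x=a$" and "$x\ne a$";

– $X_{C,i,a}$, with candidates "$x_i\neq a$" and "$(x_1,\dots,x_r)=u$" for each $u\in R$ with $u_i=a$.

Two different candidates are linked if they belong to the same variable or make contradictory statements about some $x$. Each link is regarded as a binary constraint.

***Lemma 1: if T&E(1) solves a puzzle, then BRT and zt-braids solve its support model.***

Proof: call $(x,a)$ *cleared* if all candidates stating $x=a$ have been eliminated. Asserting "$x=a$" clears $(x,b)$ for $b\ne a$, and asserting "$x\ne a$" clears $(x,a)$. If every tuple of $R$ with $a$ at position $i$ has a cleared entry, then $X_{C,i,a}$ retains at most "$x_i\ne a$". BRT then clears $(x_i,a)$ or finds a contradiction. Thus BRT reproduces T&E(0).

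Consequently, whenever T&E(1) deletes $(x,a)$, the T&E procedure of [1] eliminates "$x=a$" from $X_{x,a}$, after which BRT clears $(x,a)$. Once all false pairs are cleared, BRT finishes the solution. By [1, section VII], zt-braids make the same eliminations. qed.

*D. The dichotomy theorem*

***Theorem: for every finite set Γ of relations on a finite domain, exactly one of the following holds.***

***(a) T&E(1) solves every puzzle over Γ. Hence BRT and zt-braids solve the support model of every such puzzle.***

***(b) There are a constant $c>0$ and puzzles over Γ of arbitrarily large size $n$ such that T&E($\lfloor cn\rfloor,\lfloor cn\rfloor$) solves neither the puzzle nor its support model.***

***Given Γ, it is decidable which case holds.***

Depth $n$ always suffices, so (b) is tight up to the constant.

## III. OPERATIONS ON KNOWLEDGE STATES

In this section, all states belong to one puzzle.

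*A. Operations*

Definition: an *operation* $f$ of arity $m\ge1$ on a state $E$ is a family of maps $f_x:E_x^m\to A$ that, applied position by position, sends any $m$ tuples of any $E_C$ to a tuple of the relation of $C$. For substates $F^1,\dots,F^m$ of $E$, the state $f(F^1,\dots,F^m)$ has lists $f_x(F^1_x,\dots,F^m_x)$. The *image* of $f$ is $f(E,\dots,E)$, and $f$ is *nonzero* if its image is.

The image need not lie in $E$. If $g$ is an operation on the image of $f$, we write $g*f$ for $g(f,\dots,f)$, with disjoint sets of arguments in the copies of $f$. This is an operation on $E$ with the same image as $g$.

Two facts are used throughout.

(F1) If the $F^j$ are arc consistent, so is $f(F^1,\dots,F^m)$: apply $f$ to supporting tuples. By rooting each argument, it follows that the image of a stuck state is stuck.

(F2) If $0\in E$, then $f(0,\dots,0)=0$, because it is a solution of the puzzle.

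Definitions: the *diagonal* of $f$ is $z\mapsto f(z,\dots,z)$, and $f$ is *idempotent* if its diagonal is the identity. A state is *coherent* if every nonzero operation on it has a nonzero diagonal. When $0\in E$, the *traces* of $f$ are the $m$ unary operations $z\mapsto f(0,\dots,z,\dots,0)$. In that case, $f$ is *absorbing* if $m\ge2$ and it vanishes whenever one argument is $0$.

*B. Reduced states*

Definitions: a state is *derived* from $E$ if it is the image of a nonzero operation on $E$. A nonzero state $B$ is *reduced* if every state derived from $B$ derives $B$ in turn and has at least as many candidates as $B$.

Derivation is reflexive and transitive on the finite set of nonzero states. Hence every nonzero state derives a reduced one: go to a terminal class of mutually derivable states and take a smallest member. This is a variant of the usual passage to a core.

For a reduced state $B$, let $\mathcal C$ be the set of operations on $B$ whose image lies in $B$. It contains the projections and is closed under composition.

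***Lemma 2: let $B$ be reduced.***

***(R1) Every nonzero member of $\mathcal C$ has image $B$. The nonzero unary members are permutations, with inverses in $\mathcal C$.***

***(R2) For every nonzero operation $f$ on $B$, some operation $g$ on the image of $f$ has image $B$.***

***(R3) If $0\in B$ and $\mathcal C$ has no nonzero absorbing member, then every nonzero member of $\mathcal C$ has a nonzero trace.***

Proof: (R1) and (R2) follow from the definition, since the inverse of a permutation is one of its powers. For (R3), set as many arguments as possible to $0$ while keeping the operation nonzero. At least one argument remains, by (F2). If two or more remained, the resulting operation would be absorbing. qed.

*C. The algebraic theorem we use*

Definition: an *affine factor* of a finite idempotent algebra is a quotient $U$ of a subalgebra, with $|U|\ge2$, that carries an abelian group structure in which every operation has the form $\sum_j c_j(z_j)$, the $c_j$ being group endomorphisms. Idempotence gives $\sum_jc_j=\mathrm{id}$.

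***Bounded width theorem: consider finitely many finite idempotent algebras with the same operation symbols, none having an affine factor.***

***(W1) For every sufficiently large arity, they have a common term $w$ satisfying***
$$w(z',z,\dots,z)=w(z,z',z,\dots,z)=\dots=w(z,\dots,z,z').$$

***(W2) Suppose the variables of an instance range over these algebras and each constraint is a subalgebra of the corresponding product. If the instance has a stuck state, it has a solution.***

The hypothesis means that the algebras generate a congruence meet-semidistributive variety [9, 10]. Then (W1) is due to Maróti and McKenzie [11], and (W2) to Kozik [4], building on [3]. The version for several algebras follows from the version for one by taking their direct product.

For reduced $B$, let $\mathbf B_x$ be the algebra on $B_x$ whose operations are the idempotent members of $\mathcal C$.

*D. Obstructions*

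Put $q=|A|!$. Every affine factor on at most $|A|$ elements is annihilated by $q$. Also, $\varphi^{2q}=\varphi^q$ for every self-map $\varphi$ of a subset of $A$.

Definition: let $\Omega=\{\tau\in\mathbb Z_q^{4q}:\sum_i\tau_i=1\}$. For an operation $f$ with arguments indexed by $\Omega$, its $i$-th *marginal* is
$$(z_0,\dots,z_{q-1})\mapsto f\big((z_{\tau_i})_{\tau\in\Omega}\big).$$
We call $f$ *balanced* if its $4q$ marginals are equal.

If $+$ is a binary operation with unit $0$, sums are bracketed from the left, and $j\cdot z$ is the sum of $j$ copies of $z$.

Definition: an *obstruction* for Γ is a nonzero state $B$ of a puzzle over Γ that is of one of two types.

*Type 1*, with $k=4q$: $B$ is coherent and has no nonzero balanced operation.

*Type 2*, with $k=4q+1$: $0\in B$, and

– some binary operation $+$ from $B$ to $B$ has unit $0$ and satisfies $\tau_1\cdot z+\dots+\tau_k\cdot z=0$ whenever $0\le\tau_i<q$ and $q$ divides $\sum_i\tau_i$;

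– every nonzero $k$-ary operation on $B$ with zero diagonal has at least two nonzero traces, and its traces are not all equal.

***Lemma 3: let $B$ be a reduced state that is not an obstruction.***

***(i) If $B$ is coherent, no $\mathbf B_x$ has an affine factor.***

***(ii) If $B$ is not coherent, then $0\in B$ and $\mathcal C$ has a nonzero absorbing member.***

Proof of (i): there is a nonzero balanced operation $f$. Take $g$ as in (R2). By coherence and (R1), the diagonal $\pi$ of $g*f$ is a permutation. With $g'(z)=\pi^{-1}g(z,\dots,z)$, the operation $g'\circ f$ is an idempotent balanced member of $\mathcal C$.

Suppose it acts on an affine factor as $\sum_\tau c_\tau(z_\tau)$. Choose an element $v$ other than the group identity and put $z_j=jv$. All the marginals take one value $u$, so $u=\sum_\tau c_\tau(\tau_iv)$ for each $i$. Summing over $i$ gives $4q\,u=\sum_\tau c_\tau(v)=v$. This is impossible, since $q$ annihilates the group.

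Proof of (ii): take a nonzero $f$ with zero diagonal, and $g$ as in (R2). By (F2), $h=g*f$ has zero diagonal. Its image is $B$, so $0\in B$. Suppose that $\mathcal C$ has no nonzero absorbing member. We show that $B$ is an obstruction of type 2.

By (R3), some trace $\rho$ of $h$, say the first, is a permutation. Put $z\ominus z'=\rho^{-1}h(z,z',\dots,z')$. Then $z\ominus0=z$ and $z\ominus z=0$. This has the following consequence.

(∗) *Two members of $\mathcal C$ with the same arity and the same traces vanish at the same points.*

Indeed, for two such members $f_1,f_2$, all traces of $f_1\ominus f_2$ are zero, so $f_1\ominus f_2=0$ by (R3). Where $f_2$ vanishes, this reads $f_1=0$. The converse is symmetric.

The operation $\pi(z)=0\ominus z$ is nonzero. Otherwise $z\ominus z'$ would have the same traces as the projection $z$, and (∗) on the diagonal would make $B$ the zero state. So $z+z'=z\ominus\pi^{-1}(z')$ is a member of $\mathcal C$ with unit $0$.

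Iterating $u\mapsto u+z$ gives $2q\cdot z=q\cdot z$. Hence the operation
$$(z_1+\dots+z_{2q})\ominus(z_1+\dots+z_q)$$
vanishes on the diagonal. It has the same traces as $z_{q+1}+\dots+z_{2q}$, so $q\cdot z=0$ by (∗). Thus $j\cdot z$ depends only on $j$ modulo $q$. All bracketings of a sum of distinct variables have the same traces. By (∗) again, any bracketed sum of $j$ copies of $z$ vanishes when $q$ divides $j$. This is the first condition of type 2.

Now let $f$ be any nonzero operation on $B$ of arity $k=4q+1$, with zero diagonal and traces $u_1,\dots,u_k$. Take $g$ as in (R2). By (R3), $g*f$ has a nonzero trace. So, for some trace $g'$ of $g$, the operation $g'\circ f\in\mathcal C$ has a nonzero trace $g'u_i$. Its diagonal is zero, and (∗) gives
$$g'u_1(z)+\dots+g'u_k(z)=0 .$$
If $u_i$ were the only nonzero trace of $f$, the left side would be $g'u_i(z)$. If all traces were equal, it would be $k\cdot g'u_i(z)=g'u_i(z)$. Both contradict $g'u_i\ne0$. This is the second condition. qed.

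## IV. WITHOUT OBSTRUCTIONS, ONE LEVEL IS ENOUGH

*A. Ideals*

The next lemma produces smaller stuck states. It is a relative of the absorption step in [3, 4], but it allows parameters and does not require idempotence.

Let $t(z,z',w_1,\dots,w_\ell)$ be an operation on some state, with $\ell\ge0$. Let $F,P^1,\dots,P^\ell$ be arc consistent substates with $t(F,F,\bar P)\subseteq F$, where $\bar P=(P^1,\dots,P^\ell)$.

Definition: an *ideal* at $x$ is a nonempty set $S\subseteq F_x$ that contains $t_x(S,F_x,\bar P_x)$ and $t_x(F_x,S,\bar P_x)$.

The list $F_x$ is an ideal. Two ideals $S,S'$ both contain $t_x(S,S',\bar P_x)$, so their intersection is an ideal. Hence there is a smallest ideal $M_x$.

***Lemma 4: the state $M$ is arc consistent. If $F,P^1,\dots,P^\ell$ are all rooted at $y$, so is $M$.***

Proof: for a constraint $C$, define ideals of $F_C$ in the same way, with parameters in the $P^j_C$, and let $J$ be the smallest. By arc consistency of $F$ and the $P^j$, the $i$-th projection of $J$ is an ideal, so it contains $M_{x_i}$. The tuples of $F_C$ whose $i$-th entry lies in $M_{x_i}$ form an ideal, so they include $J$. Thus $J$ projects exactly onto each $M_{x_i}$, and $M$ is arc consistent.

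Now fix $y$. Call *polynomial* an expression built with $t_y$ from a symbol $z$ and constants in $F_y$, with constants from the $P^j_y$ in the parameter places, in which $z$ occurs at least once. Polynomials are closed under substitution.

Any two values $u,v\in F_y$ are merged by some polynomial. To see this, take an expression with $|A|$ open places and fixed parameters. Fill the first $j$ places with $u$ and the others with $v$, for $0\le j\le|A|$. Two indices $j<j'$ give the same result. Put $z$ in places $j+1,\dots,j'$, with $u$ before and $v$ after. This polynomial merges $u$ and $v$. Composing such polynomials, we obtain one that is constant on $F_y$.

View this polynomial as an operation, with one argument for $z$ and one for each occurrence of a constant. For $z$, substitute $M$. For each constant, substitute an arc consistent substate of $F$ or $P^j$ whose list at $y$ is that constant alone. The resulting state is arc consistent by (F1), has a singleton list at $y$, and lies in $M$ by the ideal property.

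So the set of $a$ such that $M$ has an arc consistent substate with list $\{a\}$ at $y$ is nonempty. Applying $t$ to such a substate and to rooted substates of $F$ and the $P^j$ shows that this set is an ideal. It is therefore $M_y$. qed.

*B. A minimal stuck state*

Suppose that Γ has no obstruction, but T&E(1) fails on a puzzle $I$. Among the nonzero stuck states of $I$, choose $K$ with the smallest support $X$ and, subject to this, with the fewest candidates. Let $p$ be an operation on $K$, of arity $m$, whose image $B$ is reduced. By (F1), $B$ is stuck.

***Lemma 5: if $0\in B$, then $\mathcal C$ has no nonzero absorbing member.***

Proof: outside $X$, the lists of $B$ are singletons containing $0$. So the support of $B$ lies in $X$. Fix $x$ in this support and suppose that $h\in\mathcal C$ is nonzero and absorbing.

By (R1), each nonzero $b\in B_x$ is the value of $h_x$ at some tuple, whose entries must be nonzero. Fix one such tuple for each $b$ and draw arcs from $b$ to its entries. Choose $b$ in a strongly connected component with no outgoing arc. Each of the first two entries of its tuple leads back to $b$. Substituting copies of $h$ along these two paths gives an absorbing $t\in\mathcal C$ and constants $c_1,\dots,c_\ell$ with
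$$t_x(b,b,c_1,\dots,c_\ell)=b .$$

Call *system* a collection of arc consistent states $F,P^1,\dots,P^\ell\subseteq B$ and $K^1,\dots,K^m\subseteq K$ such that
$$t(F,F,\bar P)\subseteq F,\qquad p(K^1,\dots,K^m)\subseteq F,\qquad 0\notin F .$$
Notice that, if $F$ is the largest arc consistent substate of $B$ with a prescribed list at $y$, the two inclusions need only be checked at $y$. This is because their left sides are arc consistent.

A system exists. Choose $a_1,\dots,a_m$ with $p_x(a_1,\dots,a_m)=b$, and take the largest arc consistent substates with respective lists $\{b\}$, $\{c_j\}$ and $\{a_j\}$ at $x$. These exist because $B$ and $K$ are stuck.

Take a system with the most candidates in total, and let $Y=\{y:0\notin F_y\}$. This is a nonempty subset of $X$. For $y\in Y$, replace each member of the system by the largest arc consistent substate, of $B$ or $K$, with the same list at $y$. The result is again a system, so nothing has changed. As $B$ and $K$ are rooted at $y$, every member of the system is therefore rooted at $y$.

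Apply Lemma 4. For $y\notin Y$ we have $M_y=\{0\}$, since $t$ is absorbing. For $y\in Y$, the state $M$ is rooted at $y$ and $0\notin M_y$. Thus $M$ is a stuck state with support $Y$. The choice of $K$ gives $Y=X$.

Each $K^j$ is now rooted at every variable of $X$ and has singleton lists elsewhere, so it is stuck. By minimality, it is either $K$ or the zero state. If all of them are $K$, then $F\supseteq B$, so $0\in F$. Otherwise $0\in K$, hence $0\in K^j$ for every $j$, and again $0\in F$ by (F2). This contradicts the definition of a system. qed.

*C. A second solution*

By Lemmas 3(ii) and 5, $B$ is coherent. By Lemma 3(i), no $\mathbf B_x$ has an affine factor. Then (W2) gives a solution of $I$ inside $B$, so $0\in B$. By Lemma 5, (R3) applies. We now produce a solution different from $0$.

Take $w\in\mathcal C$ as in (W1). Its traces are all equal. By (R3) they are a permutation $\pi$, so
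$$z+z'=\pi^{-1}w(z,z',0,\dots,0)$$
has unit $0$. Let $f(z,z')$ be the result of applying $u\mapsto u+z$ to $z'$ exactly $q$ times. Then
$$f(z,f(z,z'))=f(z,z'),\qquad f(0,z')=z',\qquad f(z,0)=q\cdot z .$$
The map $z\mapsto q\cdot z$ is the diagonal of a nonzero operation. By coherence, it is a permutation fixing $0$.

If $f(z,z')=0$, the first identity gives $f(z,0)=0$. Hence $z=0$, and then $z'=0$. Thus, at every variable,
$$f(z,z')=0\iff z=z'=0. \tag{1}$$
Composing with the inverse of its diagonal, we make $f$ idempotent while keeping (1).

Let $B^*_x=B_x\setminus\{0\}$ on the support of $B$, and $B^*_x=\{0\}$ elsewhere. Apply Lemma 4 with $t=f$, $F=B$ and no parameters. By (1), each $B^*_x$ is an ideal, so $B^*$ contains a stuck state.

Equip the sets $B^*_x$ with those idempotent members of $\mathcal C$ that map $B^*$ into itself. We claim that these algebras have no affine factor.

Suppose that $f$ acts on such a factor as $c(z)+c'(z')$. Take $w\in\mathcal C$ as in (W1), of an arity $r$ divisible by $q$. Although $w$ may fail to preserve $B^*$, the operation $f(w(z_1,\dots,z_r),z')$ preserves it, by (1). On the factor, its coefficients at $z_1,\dots,z_r$ are all equal, by the identities of $w$. Their sum is $c$, because $w$ is idempotent. As $q$ annihilates the factor, $c=0$. Using $f(z,w(z_1,\dots,z_r))$ gives $c'=0$ in the same way. This contradicts $c+c'=\mathrm{id}$.

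Therefore (W2) gives a solution of $I$ inside $B^*$. It differs from $0$, which is impossible in a puzzle. We have proved:

***Proposition 6: if Γ has no obstruction, then (a) holds.***

## V. FROM AN OBSTRUCTION TO PUZZLES OF LINEAR DEPTH

We hide a system of linear equations in copies of the obstruction. The expansion argument is that of Ben-Sasson and Wigderson [12]. Obtaining an identity from a monochromatic edge follows Atserias and Dalmau [13]. The additional task is to make the solution unique at every variable.

*A. Hypergraphs*

***Lemma 7: for $k\ge8$ and $\mu\ge1$, there is $\delta>0$ such that, for all large $N$, some $k$-uniform hypergraph with between $3N/4$ and $N$ vertices and $O(N)$ edges has these properties:***

***(H1) every set of at least $N/(4\mu)$ vertices contains an edge;***

***(H2) every nonempty set of fewer than $N/4$ vertices meets some edge in exactly one vertex;***

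***(H3) for any $j\le\delta N$ edges, at least $kj/2$ vertices lie in exactly one of them.***

Proof: put $\varepsilon=1/(4\mu)$ and choose $DN$ independent uniform $k$-subsets of $N$ vertices. A fixed set of size at least $\varepsilon N$ contains a random edge with probability bounded away from zero. If its size is also at most $N/2$, it meets a random edge exactly once with probability bounded away from zero. For a large constant $D$, a union bound over the $2^N$ sets shows that all of them have such edges with probability $1-o(1)$.

If (H3) fails for $j$ edges, more than $kj/4\ge2j$ of their $kj$ vertex choices repeat an earlier choice. The probability that this happens for some $j$ edges is at most
$$\binom{DN}{j}2^{kj}\Big(\frac{2kj}{N}\Big)^{2j}\le\Big(\frac{D'j}{N}\Big)^j$$
for a constant $D'$. With $\delta=1/(2D')$, the sum over $1\le j\le\delta N$ is $o(1)$. Fix an outcome with all these properties.

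Call a set *closed* if no edge meets it exactly once. Choose a maximal closed set $S$ of size less than $\varepsilon N$, possibly empty. Delete $S$ and all edges meeting it. This preserves (H1) and (H3). If a set $T$ now violated (H2), then $S\cup T$ would be closed in the original hypergraph and have size at most $N/2$. Its size would thus be less than $\varepsilon N$, contrary to the maximality of $S$. qed.

*B. Construction of the puzzles*

Let $B$ be an obstruction in a puzzle $G$.

Definition: the *power* $G^{[m]}$ has a variable $(x,\bar z)$ for each $\bar z\in B_x^m$. For each constraint $C=(R;x_1,\dots,x_r)$ and tuples $u^1,\dots,u^m\in B_C$, it imposes $R$ on the variables $(x_i,(u^1_i,\dots,u^m_i))$, $1\le i\le r$.

This is an instance over Γ. Its solutions are exactly the $m$-ary operations on $B$.

Take a hypergraph from Lemma 7, with the value of $k$ specified by the type of $B$. Let $\mu$ be the number of $q$-ary operations on $B$ for type 1, and the number of unary ones for type 2. Order the vertices of each edge $e=(v_1,\dots,v_k)$ and associate with it an equation over $\mathbb Z_q$:
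$$\sigma_{v_1}+\dots+\sigma_{v_k}=\begin{cases}1&\text{for type 1,}\\0&\text{for type 2.}\end{cases}$$

We build an instance $I_N$ of size $\Theta(N)$ from one power of $G$ for each edge, called its *cluster*. We identify only variables lying over the same variable of $G$, so $0$ remains a solution.

*Type 1.* The cluster is the power with arguments indexed by $\Omega$. For $\bar z\in B_x^q$, name its variable $(x,(z_{\tau_i})_\tau)$ by $(v_i,x,\bar z)$. Identify variables with the same name. For each $x$ and $b\in B_x$, also identify the variables $(x,(b,\dots,b))$ of all clusters.

A solution of $I_N$ gives an operation $f_e$ for each edge. All the $f_e$ have the same diagonal, and the $i$-th marginal of $f_e$ depends only on $v_i$. If the solution is nonzero, coherence makes this common diagonal nonzero. Colour each vertex by its marginal. By (H1), some edge is monochromatic. Its operation is nonzero and balanced, which type 1 excludes. So $I_N$ is a puzzle.

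Given a solution $\tau$ of the equation of $e$, assign to the variable $(x,\bar z)$ of its cluster the *local value* $z_\tau$.

*Type 2.* The cluster is $G^{[k]}$. Name its variable $(x,(0,\dots,b,\dots,0))$, with $b$ at position $i$, by $(v_i,x,b)$. Identify variables with the same name. In each cluster, also identify every $(x,(b,\dots,b))$ with $(x,(0,\dots,0))$.

A solution of $I_N$ gives operations $f_e$ with zero diagonal, by (F2). The $i$-th trace of $f_e$ is an operation $u_{v_i}$ depending only on $v_i$. Let $T$ be the set of vertices $v$ with $u_v\ne0$. If the solution is nonzero, the second condition of type 2 shows that $T$ is nonempty and meets no edge exactly once. By (H2), $|T|\ge N/4$. By (H1), some edge inside $T$ has all its traces equal, which type 2 excludes. So $I_N$ is a puzzle.

Given a solution $\tau$ of the equation of $e$, with $0\le\tau_i<q$, assign to $(x,\bar z)$ the *local value* $\tau_1\cdot z_1+\dots+\tau_k\cdot z_k$. This is $\tau_i\cdot b$ at $(v_i,x,b)$ and $0$ on the diagonal, so it respects the identifications.

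In both types, the local values satisfy all the constraints of the cluster, since they are given by an operation on $B$. At a variable shared by several clusters, they are given by the same constant or by the same function of a single $\sigma_v$.

In the support model, assign each new variable to a cluster containing the variable or constraint it describes. Its local value is its unique candidate made true by the local values of that cluster. Each constraint of the puzzle or of its model then concerns at most two clusters. It is satisfied by the local values of any $\sigma$ that satisfies their equations.

*C. Failure of T&E*

Put $L=\lfloor\delta N\rfloor$ and $W=\lfloor L/q\rfloor$. Call a partial assignment $\alpha$ of the $\sigma_v$ *safe* if it is compatible with every set of at most $L$ equations. Write $|\alpha|$ for the number of vertices it assigns. Restrictions of safe assignments are safe.

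Suppose that $\alpha$ is not safe, and take a minimal incompatible set of $j\le L$ equations. Any vertex occurring in just one of them must be assigned by $\alpha$, since otherwise that equation could be satisfied last. By (H3), $j\le2|\alpha|/k\le|\alpha|/4$. This has two consequences.

– Every assignment of at most one vertex is safe.

– A safe $\alpha$ with $|\alpha|<W$ extends safely to any further vertex. Otherwise the incompatible sets of its $q$ extensions would have a union of at most $L$ equations, incompatible with $\alpha$.

For a safe $\alpha$ with $|\alpha|+2k\le W$, define a state $E^\alpha$. If a variable belongs to the cluster of $e$, its list consists of its local values under the safe extensions of $\alpha$ to $e$. This does not depend on the choice of $e$, because each such extension extends further to any second edge.

***Lemma 8: let $s\ge1$ and let $\alpha$ be safe, with $|\alpha|+k(d+2s+3)\le W$. Started from any state containing $E^\alpha$, the procedure T&E($d,s$) deletes no candidate of $E^\alpha$.***

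Proof: use induction on $d$, and consider the first deletion of such a candidate. This candidate is a local value under a safe extension $\beta$ of $\alpha$ to one edge.

Given at most $s$ constraints, extend $\beta$ safely to the at most $2s$ edges concerned. The local values satisfy these constraints, lie in $E^\alpha$ and include our candidate. So neither these constraints nor arc consistency can justify the deletion.

If $d\ge1$, the copy used in a trial of the candidate contains $E^\beta$. By induction, T&E($d-1,s$) finds no contradiction in it. So a trial cannot justify the deletion either. qed.

Choose $x$ and a nonzero $b\in B_x$. The state $E^\emptyset$ contains the false candidate $b$ at $(x,(b,\dots,b))$ for type 1. It contains $b$ at $(v,x,b)$ for type 2, since $\sigma_v=1$ is safe. By Lemma 8, this candidate survives when $d$ and $s$ are at most a small constant times $N$. This proves:

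***Proposition 9: if Γ has an obstruction, then (b) holds.***

*D. End of the proof of the theorem*

Cases (a) and (b) exclude each other, so Propositions 6 and 9 give the dichotomy.

For decidability, take an obstruction. Identify variables that have the same solution value, the same list and, for type 2, the same table for $+$. The resulting instance is still a puzzle. Its operations are the original operations that agree at identified variables, and $+$ is among them. The state is therefore still an obstruction, and its number of variables is now bounded by a computable function of $|A|$.

After removing duplicate constraints, only finitely many instances and states need to be examined. Each condition can be checked by finite search. For coherence, arities up to $|A|$ suffice: in a tuple where an operation is nonzero, identify the arguments with equal entries. qed.

## VI. COMMENTS ON THE DICHOTOMY

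*A. Languages of bounded width*

Suppose that Γ has bounded width and contains all givens. By [4], T&E(1) refutes the instance obtained by assuming any false candidate. Thus T&E(2) solves every puzzle, which excludes (b). The theorem then shows that T&E(1) already does so.

This last level cannot be removed. Boolean clauses with at most two literals have bounded width, but T&E(0) deletes nothing from the puzzle $(x\vee y)\wedge(\neg x\vee y)\wedge(x\vee\neg y)$.

*B. An NP-complete language with easy puzzles*

Let a value be a pair of bits, the second being called its *mark*. Take the two unmarked givens and one ternary relation: the first bits sum to $1$, and the number of marked entries is not $1$. Satisfiability is NP-complete, since it contains positive 1-in-3-SAT.

Removing all marks preserves solutions, so the solution of a puzzle is unmarked. Let $U$ be the set of variables left undetermined by T&E(0). No given lies in $U$. No ternary constraint has exactly one position in $U$, because two unmarked entries determine the third. Marking $U$ therefore gives a solution, so $U$ is empty. This language is in case (a).

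*C. A trivially satisfiable language with hard puzzles*

Let Γ consist of the relation $x+y+z=0$ over $\mathbb Z_2$. Every instance is satisfiable. Consider the puzzle $x+x+x=0$ with the list $\{0,1\}$. Its operations are the linear forms. A nonzero form in nine variables with zero diagonal uses at least two of them, but not all nine. This is an obstruction of type 2, so the language is in case (b).

*D. The Sudoku case*

The theorem fixes the domain and allows arbitrary constraint graphs, so it does not classify Sudoku grids of growing size. It does apply to the language of Sudoku: disequality on nine values, with givens. There, T&E(0) only propagates singles, so T&E(1) is no stronger than the T&E of [1]. Any one of the Sudoku puzzles known to resist braids thus certifies that this language is in case (b).

## VII. CONCLUSION

Nested T&E provides a useful scale for individual puzzles. For the worst case over a finite constraint language, we have shown that this scale collapses: if any sublinear depth solves all the puzzles, then one level does, and so do zt-braids in the support model. The boundary is given by two kinds of finite obstructions and is decidable.

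The lower bound covers eliminations that follow from at most $cn$ constraints at a time. It does not cover rules that assume uniqueness, or global reasoning such as Gaussian elimination. We also leave open whether zt-whips can replace zt-braids in case (a).
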